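# ENVELOPES WITH AN EVEN CONVEX KERNEL: EXACT CONJUGACY AND HILBERTIAN STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space of dimension at least two. Let $\varphi:X\to\mathbb R$ be an even convex function which vanishes at the origin, is bounded on bounded sets and tends to $+\infty$ at infinity. A $\varphi$-envelope is a supremum of functions $\varphi(\cdot-y)+\alpha$. Cabot, Jourani and Thibault represented these envelopes as Legendre-Fenchel conjugates. For the square of a Hilbert norm, they showed that a closed convex function $g$ is a $\varphi$-envelope exactly when $\varphi^*-g^*$ is closed and convex.

We determine all the functions $\varphi$ as above for which this criterion is valid. It is valid if and only if $X$ has an equivalent Hilbert norm and an orthonormal basis in which $\varphi$ is a sum of even functions of one variable with log-convex second derivatives. Neither smoothness nor strict convexity is assumed. In particular, if $\varphi$ is radial or grows subexponentially on lines, the criterion holds only when $\varphi$ is quadratic.

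*Mathematics Subject Classification.* 52A41, 46C15, 49N15.

*Key words and phrases.* $\varphi$-envelope, Legendre-Fenchel conjugate, Klee envelope, generating set, maximum principle, ultrapower.

## 1. Introduction

Given a Banach space $X$ and a function $\varphi:X\to\mathbb R$, the $\varphi$-envelope of $f:X\to[-\infty,+\infty]$ is
$$f^\varphi(x)=\sup_{y\in X}\big(\varphi(x-y)-f(y)\big).$$
The class $\mathcal E^\varphi$ of these functions was studied by Cabot, Jourani and Thibault [4]. Write $f_-=f(-\,\cdot)$, and adopt the convention $(+\infty)-(+\infty)=+\infty$. For closed convex $\varphi$, their representation theorem [4, Theorem 7.1] states that $f^\varphi=(\varphi^*-(f_-)^*)^*$ and that
$$g\in\mathcal E^\varphi\iff g=(\varphi^*-h)^*\text{ for some }h\in\Gamma(X^*)\iff g=\big(\varphi^*-(\varphi^*-g^*)^{**}\big)^*.\tag{1}$$
The classes $\Gamma$ and $\Gamma_0$ of closed convex functions are recalled in Section 2.

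Since $\varphi^*-h$ need not be convex, (1) identifies $g^*$ only as a closed convex hull. One would like to replace (1), for all $g\in\Gamma_0(X)$, by the exact relation
$$g\in\mathcal E^\varphi\iff g^*+h=\varphi^*\text{ for some }h\in\Gamma_0(X^*).\tag{2}$$
This is done in [4, Theorem 7.2] for $\varphi=\frac1{2\lambda}\|\cdot\|^2$ on a Hilbert space. For $\varphi=\frac1{p\lambda}\|\cdot\|^p$ with $p>1$ and a general norm, which gives the Klee envelopes, [4, Corollary 7.4] obtains the right-hand side of (2) as a sufficient condition only.

Relation (2) is the functional counterpart of the generating property of convex sets, studied by Polovinkin [17] and by Balashov and Polovinkin [1]. For sets, Karasev [9] reduced that property to intersections of two translates, and Ivanov [7] gave a criterion in the smooth strictly convex case. For functions, the closest work is that of Laude, Themelis and Patrinos [12, Theorem 4.3 and Section 5], who consider finite supercoercive Legendre functions $\varphi$ on $\mathbb R^n$. They prove (2) for essentially smooth $g$, and show by an example that it can fail for other $g$.

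The question is also related to the condition of Ma, Trudinger and Wang [15] in optimal transport, through the maximum principle of Loeper [14]. That condition has been tested on powers of the Euclidean distance [18] and on smooth radial convex costs [10].

Our aim is to list the functions $\varphi$ which satisfy (2). We assume that $\dim X\ge2$, and that $\varphi$ is even, convex, bounded on bounded sets, zero at the origin and tends to $+\infty$ at infinity. Theorem 6.1 shows that (2) holds if and only if, for some equivalent Hilbert norm on $X$ and some orthonormal basis $(e_i)$,
$$\varphi(x)=\sum_i\theta_i(\langle e_i,x\rangle),\qquad\text{with }\theta_i\text{ even and }\log\theta_i''\text{ convex}.$$
The exact criterion of [4] therefore extends to nonquadratic functions such as $\sum_i(\cosh x_i-1)$ on $\ell^2$, and under our assumptions it extends no further than these sums. The Hilbertian structure and the smoothness of $\varphi$ are part of the conclusion. We do not classify the functions $\varphi$ which are not even or which take the value $+\infty$. Examples show that the answer is different for them.

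Section 2 fixes the notation and gathers some tools. In Section 3 we derive a maximum principle from (2). Section 4 shows that this principle forces an ultrapower of $\varphi$ to split as a sum, and deduces that $\varphi$ is smooth and that $X$ is isomorphic to a Hilbert space. The variables are separated in Section 5. Section 6 contains the main theorem, its consequences for Klee envelopes, and the examples.

## 2. Preliminaries

All spaces are real Banach spaces, and $B_X$ is the closed unit ball of $X$. As in [4], $\Gamma(X)$ (resp. $\Gamma(X^*)$) is the set of suprema of continuous (resp. weak$^*$ continuous) affine functions, and the subscript $0$ excludes the constants $\pm\infty$. The functions $\varphi(\cdot-y)+\alpha$, with $y\in X$ and $\alpha\in\mathbb R$, are called *$\varphi$-elementary*. The $\varphi$-envelopes are their suprema.

Throughout, a *kernel* on $X$ is an even convex function $\varphi:X\to\mathbb R$, bounded on bounded sets, with $\varphi(0)=0$ and $\varphi(x)\to+\infty$ as $\|x\|\to+\infty$. A kernel is nonnegative and Lipschitz on bounded sets, and $\varphi\ge c\|\cdot\|-C$ for some $c,C>0$. It is *supercoercive* if $\varphi(x)/\|x\|\to+\infty$. In that case $\varphi^*$ is finite and Lipschitz on bounded sets. If $X$ is also reflexive, the sets $\partial\varphi^*(\xi)\subset X$ are nonempty, and they remain bounded when $\xi$ does.

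For the kernel under consideration we write
$$\Delta_x(z)=\varphi(x+z)-\varphi(x),\qquad\text{so that}\qquad\Delta_x^*=\varphi^*-\langle\cdot,x\rangle+\varphi(x).\tag{3}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $\widetilde X$ is the space of bounded sequences in $X$, modulo those which tend to $0$ along $\mathcal U$, normed by $\|[x_n]\|=\lim_{\mathcal U}\|x_n\|$. It contains $X$, and it equals $X$ in finite dimension. A kernel $\varphi$ extends to the kernel $\widetilde\varphi([x_n])=\lim_{\mathcal U}\varphi(x_n)$, which is supercoercive if $\varphi$ is.

We use the following classical results.

(a) A continuous convex function on a reflexive space is Gâteaux differentiable on a dense set [16].

(b) If $X$ is not superreflexive, there is $\varepsilon>0$ such that, for every $n$, the ball $B_X$ contains a family $(x_s)$ indexed by the binary words of length at most $n$, with $x_s=\frac12(x_{s0}+x_{s1})$ and $\|x_{s0}-x_{s1}\|\ge\varepsilon$ for the words $s$ of length less than $n$ [8].

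(c) If $X$ is superreflexive, then $\widetilde X$ is reflexive and its dual is the ultrapower of $X^*$ [6].

(d) If $f\in\Gamma_0(X)$ and $f(x)+f^*(\xi)-\langle\xi,x\rangle\le\varepsilon$, there exist $x'$ and $\xi'\in\partial f(x')$ with $\|x'-x\|\le\sqrt\varepsilon$ and $\|\xi'-\xi\|\le\sqrt\varepsilon$ [3].

**Lemma 2.1.** *Let $\varphi$ be a supercoercive kernel on a superreflexive space. Then $\xi\in\partial\widetilde\varphi(x)$ if and only if $x$ and $\xi$ have representatives with $\xi_n\in\partial\varphi(x_n)$ for all $n$.*

*Proof.* Sufficiency follows by passing to the limit in the subgradient inequality. Conversely, let $[\xi_n]\in\partial\widetilde\varphi([x_n])$ and choose $y_n\in\partial\varphi^*(\xi_n)$. The sequence $(y_n)$ is bounded. By the subgradient inequality at $[y_n]$, the bounded nonnegative sequence
$$\varphi(x_n)+\varphi^*(\xi_n)-\langle\xi_n,x_n\rangle=\varphi(x_n)-\varphi(y_n)+\langle\xi_n,y_n-x_n\rangle$$
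tends to $0$ along $\mathcal U$. We conclude with (d). $\square$

The next lemma is a variant of Borel's classical lemma on the growth of increasing functions.

**Lemma 2.2.** *Let $\theta$ be a kernel on $\mathbb R$, and let $d\ge0$ and $\varepsilon>0$. There exist $c,\tau\in\mathbb R$ such that*
$$\theta(c+\tau)-\theta(c-\tau)=2d\qquad\text{and}\qquad\theta(c+\tau)-\theta(c)\le d+\varepsilon.$$

*Proof.* We may assume $d>0$. For $k\ge1$, define $c_k>0$ by $\theta(c_k)=2dk$, and put $\delta_k=c_{k+1}-c_k$. Since $\theta$ is finite, $\sum\delta_k=+\infty$, so $\liminf\delta_k/\delta_{k+1}\le1$. Take $\tau=\delta_k/2$ and $c=c_k+\tau$. By convexity, $\theta(c+\tau)-\theta(c)\le d\,\delta_k/\delta_{k+1}$, and it remains to choose $k$. $\square$

## 3. A maximum principle

We say that a kernel $\varphi$ has *property* (T) if

> (T) $\varphi^*-g^*$ is convex on $\operatorname{dom}\varphi^*$ whenever $g$ is the maximum of two $\varphi$-elementary functions.

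For such $g$, the function $g^*$ is finite on $\operatorname{dom}\varphi^*$. Hence (2) implies (T). We say that $\varphi$ has *property* (M) if

> (M) whenever $\xi^0\in\partial\varphi(x^0)$, $\xi^1\in\partial\varphi(x^1)$ and $\xi\in[\xi^0,\xi^1]$, there is $x$ with $\xi\in\partial\varphi(x)$ and $\Delta_x\le\max(\Delta_{x^0},\Delta_{x^1})$.

This is a nonsmooth form of Loeper's maximum principle [14] for the cost $-\varphi(x-y)$. A related nonsmooth formulation appears in [13].

**Lemma 3.1.** *If a kernel $\varphi$ has property* (T)*, then*
$$\varphi(y)+\varphi(z)\le\max\big(\varphi(y+z),\varphi(y-z)\big)\qquad\text{for all }y,z\in X.\tag{4}$$

*Proof.* The function $g=\max(\varphi(\cdot+y),\varphi(\cdot-y))$ is even and convex, so $g^*(0)=-g(0)=-\varphi(y)$. The function $\varphi^*-g^*$ is even and convex on $\operatorname{dom}\varphi^*$, so it is minimal at $0$. Thus $g^*\le\varphi^*-\varphi(y)$, and conjugation gives $g\ge\varphi+\varphi(y)$. $\square$

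**Proposition 3.1.** *Let $\dim X\ge2$ and let $\varphi$ be a kernel on $X$ with property* (T)*. Then $X$ is superreflexive, $\varphi$ is supercoercive, and $\varphi$ has property* (M)*.*

*Proof. Superreflexivity.* We follow the usual argument for uniformly convex functions; see [2, 5]. Suppose that the families in (b) exist, and choose $R$ such that $\varphi(z)\ge1$ for $\|z\|\ge R\varepsilon/2$. By (4),
$$\max\big(\varphi(Rx_{s0}),\varphi(Rx_{s1})\big)\ge\varphi(Rx_s)+1.$$
Hence $\sup_{RB_X}\varphi\ge n$ for every $n$, which is impossible.

*Supercoercivity.* Suppose that $\varphi(t_nv_n)\le Ct_n$ with $\|v_n\|=1$ and $t_n\to+\infty$. The kernel $\psi=\widetilde\varphi$ satisfies (4), and $\psi(se)\le C|s|$ for $e=[v_n]$ and all $s\in\mathbb R$. Rescale $e$ so that
$$\lim_{s\to+\infty}\psi(se)/s=1.\tag{5}$$
The recession function of $\psi$ then equals $1$ at $\pm e$, so $\psi(x+se)\le\psi(x)+|s|$ for all $x$ and $s$.

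Choose $v$ linearly independent of $e$. The function $\theta(c)=\min_s\psi(cv+se)$ is a kernel on $\mathbb R$. Given $d>0$, take $c,\tau$ from Lemma 2.2 with $\varepsilon=1$. Let $a$ and $b$ minimize $\psi$ on the lines $(c-\tau)v+\mathbb Re$ and $(c+\tau)v+\mathbb Re$ respectively. Then $\psi(a\pm2de)\le\psi(a)+2d=\psi(b)$, and (4) gives, for both signs,
$$\psi\Big(\frac{a+b}2\pm de\Big)+\psi\Big(\frac{a-b}2\pm de\Big)\le\psi(b)=\theta(c+\tau).$$
We add these two inequalities. Both first terms are at least $\theta(c)$, and by (4) one of them is at least $\theta(c)+\psi(de)$. The second terms have sum at least $2\psi(de)$, because $\psi$ is even and convex. Therefore
$$3\psi(de)\le2\big(\theta(c+\tau)-\theta(c)\big)\le2d+2,$$
which contradicts (5) for large $d$.

*Property* (M). Put $g=\max(\Delta_{x^0},\Delta_{x^1})$. We have $g(0)=0$ and $\xi\in\partial g(0)$, so $g^*\ge0=g^*(\xi)$. The function $\varphi^*-g^*$ is convex and continuous on $X^*$. By reflexivity it has a subgradient $x\in X$ at $\xi$, that is,
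$$\varphi^*(\eta)\ge g^*(\eta)+\varphi^*(\xi)+\langle\eta-\xi,x\rangle\qquad\text{for all }\eta\in X^*.$$
As $g^*\ge0$, we get $x\in\partial\varphi^*(\xi)$, so $\varphi^*(\xi)-\langle\xi,x\rangle=-\varphi(x)$. By (3), the displayed inequality reads $\Delta_x^*\ge g^*$. Hence $\Delta_x\le g$. $\square$

We now test (M) far from the origin. For a supercoercive kernel and $n\ge1$, let $K_n=[\varphi\le n]$ and let $N_n$ be the Minkowski gauge of $K_n$. Let $r_n$ be the largest and $R_n$ the smallest number such that $r_nB_X\subset K_n\subset R_nB_X$. Boundedness on bounded sets and supercoercivity give respectively
$$r_n\to+\infty\qquad\text{and}\qquad R_n/n\to0.\tag{6}$$

**Lemma 3.2.** *Assume that $\Delta_x\le\max(\Delta_{x^0},\Delta_{x^1})$. Let $a\in X$ satisfy $\alpha:=\max_jN_n(x^j-a)\le1$. Then*
$$N_n(x-a)\le\alpha+\varphi(x)/n.$$

*Proof.* Put $\mu=N_n(x-a)$. We may assume $\mu>\alpha$. For $z=-a+(1-\alpha)(x-a)/\mu$ we have $N_n(x^j+z)\le1$ and $N_n(x+z)=\mu+1-\alpha>1$. By convexity, $\varphi\ge nN_n$ outside $K_n$. Since $\varphi(x^j)\ge0$, we obtain
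$$n(\mu+1-\alpha)\le\varphi(x+z)\le\varphi(x)+\max_j\varphi(x^j+z)\le\varphi(x)+n.\qquad\square$$

## 4. Splitting and regularity of the kernel

### 4.1. Existence of a splitting

A continuous linear projection $P$ is said to *split* a kernel $\psi$ if $\psi(x)=\psi(Px)+\psi(x-Px)$ for all $x$.

**Lemma 4.1.** *Let $\psi$ be a supercoercive kernel on a reflexive space $Z$. Let $E$ be a closed subspace such that $\partial\psi(a+E)$ is convex for every $a\in Z$. Then some projection onto $E$ splits $\psi$.*

*Proof.* For $\xi\in Z^*$ and $a\in Z$, set
$$m_\xi(a)=\min_{x\in a+E}\big(\psi(x)-\langle\xi,x\rangle\big)=-(\psi+\delta_{a+E})^*(\xi),$$
where $\delta$ denotes the indicator function. This quantity is finite and continuous in $\xi$. As a function of $a$, it is convex, continuous and constant on the cosets of $E$.

For $\eta\in E^\perp$ we have $m_\xi-\eta=m_{\xi+\eta}$, and $a$ minimizes this function exactly when $\psi-\xi-\eta$ attains its global minimum on $a+E$. Hence
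$$\partial m_\xi(a)=\{\eta\in E^\perp:\ \xi+\eta\in\partial\psi(a+E)\}.$$
For fixed $a$, the map $\xi\mapsto\partial m_\xi(a)$ thus has a convex graph. The directional derivative $m_\xi'(a;b)=\max\{\langle\eta,b\rangle:\eta\in\partial m_\xi(a)\}$ is therefore concave in $\xi$. Integrating along a segment, we see that $\xi\mapsto m_\xi(a')-m_\xi(a)$ is concave for all $a,a'$. Exchanging $a$ and $a'$ shows that it is affine. By reflexivity,
$$m_\xi(a)=m_\xi(0)+\chi(a)-\langle\xi,Qa\rangle\tag{7}$$
with $\chi(a)\in\mathbb R$ and $Qa\in Z$, and $Q$ vanishes on $E$.

The function $a\mapsto\chi(a)-t\langle\xi,Qa\rangle$ is convex for all $t\in\mathbb R$ and $\xi\in Z^*$. Letting $t\to\pm\infty$, we find that $Q$ is affine, hence linear. Conjugating (7) with respect to $\xi$ gives
$$(\psi+\delta_{a+E})(x)=(\psi+\delta_E)(x-Qa)+\chi(a)\qquad\text{for all }x\in Z.$$
The choice $x=Qa$ yields $Qa\in a+E$ and $\chi(a)=\psi(Qa)$. The choice $x=a$ then yields $\psi(a)=\psi(a-Qa)+\psi(Qa)$. Thus $P=I-Q$ is a projection onto $E$ which satisfies the required identity. It is continuous because $\psi\circ P\le\psi$. $\square$

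**Proposition 4.1.** *Let $\varphi$ be a supercoercive kernel with property* (M) *on a nonzero superreflexive space $X$. Then $\widetilde\varphi$ has property* (M)*, and it is split by a projection onto a closed hyperplane of $\widetilde X$.*

*Proof.* Since $\sup_{B_X}r_nN_n=1$, the formula $N([x_n])=\lim_{\mathcal U}r_nN_n(x_n)$ defines a nonzero continuous seminorm on $\widetilde X$. By (a) and (c), $N$ has a Gâteaux derivative $u$ at some point $v$ with $N(v)>0$. We have $u\ne0$, since $\langle u,v\rangle=N(v)$.

Let $\xi^j\in\partial\widetilde\varphi(x^j)$ for $j=0,1$, and let $\xi=(1-t)\xi^0+t\xi^1$ with $t\in[0,1]$. Choose representatives by Lemma 2.1 and apply (M) term by term. The resulting points $x_n$ form a bounded sequence. The point $x=[x_n]$ satisfies $\xi\in\partial\widetilde\varphi(x)$ and $\Delta_x\le\max(\Delta_{x^0},\Delta_{x^1})$. This proves (M) for $\widetilde\varphi$.

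Let $a=[a_n]\in\widetilde X$. By (6), Lemma 3.2 applies to $x_n^0,x_n^1,x_n,a_n$ for large $n$. Multiplying its conclusion by $r_n$ and using $r_n/n\to0$, we get
$$N(x-a)\le\max_jN(x^j-a).$$
Take $a=\mp sv$. For every $y$ we have $N(y\pm sv)-sN(v)\to\pm\langle u,y\rangle$ as $s\to+\infty$. Hence $\langle u,x\rangle$ lies between $\langle u,x^0\rangle$ and $\langle u,x^1\rangle$. In particular, $\partial\widetilde\varphi$ maps each coset of $\ker u$ onto a convex set, and Lemma 4.1 applies. $\square$

For a supercoercive kernel $\psi$ on a reflexive space $Z$, define
$$F_z(\xi)=\inf\{\Delta_x(z):x\in\partial\psi^*(\xi)\},\qquad z\in Z,\ \xi\in Z^*.$$
Kim and McCann [11, Theorem 1.2 and Section 3] observed that the Ma-Trudinger-Wang condition on a Riemannian product forces a stronger condition on each factor. The next lemma is a nonsmooth analogue for kernels.

**Lemma 4.2.** *Assume that $\psi$ as above has property* (M) *and is split by a projection other than $0$ and $I$. Then every $F_z$ is convex and continuous.*

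*Proof.* Let $Z=Z_1\oplus Z_2$ be the corresponding decomposition, and let $\psi_1,\psi_2$ be the restrictions of $\psi$. The function $F_z$ is the sum of the analogous functions for $\psi_1$ and $\psi_2$. These are bounded on bounded sets, so it suffices to prove that they are midpoint convex. We do this for $\psi_1$.

Let $z\in Z_1$, $\varepsilon>0$ and $\xi^j\in\partial\psi_1(x^j)$, labelled so that $2d:=\Delta_{x^1}(z)-\Delta_{x^0}(z)\ge0$. Lemma 2.2, applied on a line of $Z_2$ through the origin, gives $y,\zeta\in Z_2$ with
$$\Delta_y(\zeta)\le d+\varepsilon\qquad\text{and}\qquad\Delta_{-y}(\zeta)=\Delta_y(-\zeta)\le-d+\varepsilon.$$
Choose $\eta\in\partial\psi_2(y)$. Apply (M) to the points $(x^0,y)$ and $(x^1,-y)$, with the subgradients $(\xi^0,\eta)$ and $(\xi^1,-\eta)$ and their midpoint. We obtain $(x,y')$ with $\frac12(\xi^0+\xi^1)\in\partial\psi_1(x)$ and $0\in\partial\psi_2(y')$. Since $\Delta_{y'}(\zeta)\ge0$,
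$$\Delta_x(z)\le\max\big(\Delta_{x^0}(z)+d,\ \Delta_{x^1}(z)-d\big)+\varepsilon=\tfrac12\big(\Delta_{x^0}(z)+\Delta_{x^1}(z)\big)+\varepsilon.$$
Taking the infimum over $x^0$, $x^1$ and $\varepsilon$ gives midpoint convexity. $\square$

### 4.2. Second order regularity

**Proposition 4.2.** *Let $\psi$ be a supercoercive kernel on a nonzero reflexive space $Z$, and assume that every $F_z$ is convex and continuous. Then:*

(i) *$\psi$ is of class $C^2$, its Hessian $A$ is bounded on bounded sets, and $\nabla\psi:Z\to Z^*$ is bijective;*

(ii) *for each $z\in Z$, the function $\ell_z(\xi)=\langle A(\nabla\psi^*(\xi))z,z\rangle$ is convex;*

(iii) *$z\mapsto\langle A(0)z,z\rangle^{1/2}$ is an equivalent norm on $Z$.*

*Proof. Step 1: $\partial\psi^*$ is single-valued.* Fix $\xi$, and by (a) choose points $\xi_k\to\xi$ at which $\psi^*$ has a Gâteaux derivative $x_k$. Along a subsequence, $x_k$ converges weakly to some $x\in\partial\psi^*(\xi)$, and
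$$\psi(x_k)=\langle\xi_k,x_k\rangle-\psi^*(\xi_k)\to\psi(x).$$
For $x'\in\partial\psi^*(\xi)$ and $z\in Z$, weak lower semicontinuity gives
$$\Delta_x(z)\le\lim F_z(\xi_k)=F_z(\xi)\le\Delta_{x'}(z).$$
By (3), the linear form $\langle\cdot,x'-x\rangle$ is bounded below on $Z^*$, so $x'=x$. Consequently the continuous convex function $G_z=F_z+F_{-z}$ satisfies
$$G_z(\xi)=\psi(x+z)+\psi(x-z)-2\psi(x)\ge0\qquad\text{whenever }\xi\in\partial\psi(x).$$

*Step 2: a quadratic bound.* Fix $R>0$. Choose $r\ge1$ such that $\psi\ge(R+2)r$ on the sphere of radius $r$, and let $L\ge1$ be a Lipschitz constant of $\psi$ on $(r+2)B_Z$. We claim that
$$G_z\le4L^2\|z\|^2\quad\text{on }RB_{Z^*},\qquad\text{for }0<\|z\|\le1/L.\tag{8}$$
Let $n$ be the integer part of $1/(L\|z\|)$, so that $n\ge1/(2L\|z\|)$. Given a unit vector $v$, put $x_k=rv+kz$. By telescoping,
$$\sum_{k=0}^{n-1}\big(\psi(x_{k+1})+\psi(x_{k-1})-2\psi(x_k)\big)\le2L\|z\|.$$
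Hence there exist $k\in\{0,\dots,n-1\}$ and $\eta\in\partial\psi(x_k)$ with $G_z(\eta)\le4L^2\|z\|^2$. Since $\|\eta\|\le L$ and $\|kz\|\le1/L$,
$$r\langle\eta,v\rangle\ge\langle\eta,x_k\rangle-1\ge\psi(x_k)-1\ge\psi(rv)-2\ge Rr.$$
The support function of the closed convex set $[G_z\le4L^2\|z\|^2]$ is thus at least $R$ on the unit sphere of $Z$. As $Z$ is reflexive, (8) follows by separation.

*Step 3: proof of* (i) *and* (ii). In this step $x$ and $x'$ range over a fixed ball, on which the constants may depend. By (8),
$$0\le\psi(x+z)-\psi(x)-\langle\xi,z\rangle\le C\|z\|^2$$
for $\xi\in\partial\psi(x)$ and small $z$. Thus $\psi$ is differentiable, and $\nabla\psi$ is bijective by Step 1. Moreover, when $x'-x$ and $z$ are small,
$$\langle\nabla\psi(x')-\nabla\psi(x),z\rangle\le\psi(x'+z)-\psi(x)-\langle\nabla\psi(x),x'+z-x\rangle\le C\|x'+z-x\|^2.$$
Taking $\|z\|=\|x'-x\|$ shows that $\nabla\psi$ is Lipschitz on bounded sets.

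A convex function with values in $[0,\gamma]$ on $(R+1)B_{Z^*}$ is $\gamma$-Lipschitz on $RB_{Z^*}$. Hence (8) also gives, for small $z$,
$$|G_z(\nabla\psi(x))-G_z(\nabla\psi(x'))|\le C\|z\|^2\,\|\nabla\psi(x)-\nabla\psi(x')\|.\tag{9}$$
For fixed $z$ and $t\to0$, the second difference quotients $t^{-2}G_{tz}\circ\nabla\psi$ are therefore equibounded and equi-Lipschitz on each ball. On a finite-dimensional subspace containing $z$, they converge to $\partial_z^2\psi$ in the sense of distributions, hence locally uniformly.

It follows that $\psi$ is $C^2$ on finite-dimensional subspaces. By (8), (9) and polarization, its second derivatives define symmetric operators $A(x):Z\to Z^*$, bounded on bounded sets, with
$$\|A(x)-A(x')\|\le C\|\nabla\psi(x)-\nabla\psi(x')\|.\tag{10}$$
In particular $A$ is norm continuous, and $\psi$ is $C^2$ on $Z$. The function $\ell_z=\lim_{t\to0}t^{-2}G_{tz}$ is convex.

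*Step 4: proof of* (iii). Choose $r$ such that $\psi\ge1$ on the sphere of radius $r$. For a unit vector $v$ and $0<t\le1$, put $k(s)=\nabla\psi((s+t)v)-\nabla\psi(sv)$. By (10), $\|k'(s)\|\le C\|k(s)\|$ on $[0,r]$, with $C$ independent of $v$ and $t$. Gronwall's lemma gives $\|k(s)\|\le e^{Cr}\|k(0)\|$. Dividing by $t$ and letting $t\to0$, we get $\|A(sv)v\|\le e^{Cr}\|A(0)v\|$. Taylor's formula then yields
$$1\le\psi(rv)\le r^2e^{Cr}\|A(0)v\|.$$
Finally, $\|A(0)v\|^2\le\|A(0)\|\,\langle A(0)v,v\rangle$ by the Cauchy-Schwarz inequality. Thus $\langle A(0)v,v\rangle$ has a positive lower bound on the unit sphere. $\square$

A kernel $\varphi$ on a Hilbert space $(H,|\cdot|)$ will be called *regular* if:

- it is $C^2$, its Hessian $A$ is bounded on bounded sets, and $A(x)\ge A(0)=I$ for all $x$;
- it has property (M), and all the functions $\ell_z$ are convex.

For such a kernel, $\nabla\varphi$ and $\nabla\varphi^*$ are mutually inverse and Lipschitz on bounded sets, and
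$$\varphi\ge\tfrac12|\cdot|^2,\qquad\varphi(x)=\tfrac12|x|^2+o(|x|^2)\quad\text{as }x\to0.\tag{11}$$

**Corollary 4.1.** *Let $\varphi$ be a supercoercive kernel with property* (M) *on a superreflexive space $X$ with $\dim X\ge2$. Then $X$ has an equivalent Hilbert norm for which $\varphi$ is regular.*

*Proof.* By Proposition 4.1 and Lemma 4.2, Proposition 4.2 applies to $\widetilde\varphi$. Its conclusions pass to the restriction $\varphi$, because $\xi\in\partial\varphi(x)$ implies $\xi\in\partial\widetilde\varphi(x)$. Equip $X$ with the norm given by (iii). Each $\ell_z$ is even and convex, hence minimal at $0$. This means that $A(x)\ge A(0)=I$. $\square$

## 5. Case of a Hilbert space

Let $\varphi$ be a regular kernel on $H$, and let $\mathcal P$ be the set of orthogonal projections which split $\varphi$. By considering mixed second derivatives, one sees that an orthogonal projection belongs to $\mathcal P$ if and only if it commutes with every $A(x)$. Hence $\mathcal P$ is closed under strong limits, and it contains $P'-P$ whenever it contains $P\le P'$.

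If $P\in\mathcal P$, then $\nabla\varphi$ maps $PH$ onto itself, so the restriction of $\varphi$ to $PH$ is regular. An orthogonal projection which splits this restriction also splits $\varphi$, once it is extended by $0$.

In infinite dimension, the hyperplane of Proposition 4.1 may contain the whole of $H$. We therefore need a second construction, based on another rescaling of the sublevel sets.

**Proposition 5.1.** *If $\varphi$ is regular and $\dim H\ge2$, then $\mathcal P$ contains a projection other than $0$ and $I$.*

*Proof.* The maps $\nabla\varphi$ and $\nabla\varphi^*$ act term by term on the Hilbert space $\widetilde H$. By Lemma 2.1, they induce $\nabla\widetilde\varphi$ and its inverse, so $\nabla\widetilde\varphi$ is a homeomorphism. Call a set $D\subset\widetilde H$ *stable* if $\nabla\widetilde\varphi(a+\lambda D)$ is convex for all $a\in\widetilde H$ and $\lambda\ne0$. Stability is preserved by translations, multiplication by nonzero scalars, intersections, increasing unions and closure.

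*Step 1: a stable set.* Fix a unit vector $v\in H$. By continuity, choose $\rho_n>0$ with $d(v,K_n/\rho_n)=\frac12$. Then $r_n\le\rho_n\le2R_n$, so $\rho_n\to+\infty$ and $\rho_n/n\to0$ by (6). Consider the convex set
$$K=\{[k_n]:\ (k_n)\text{ is bounded and }k_n\in K_n/\rho_n\text{ for all }n\}.$$
It contains $0$, and $d(v,K)=\frac12$ is attained at some $y\in K$.

Let $x^j=a+\lambda k^j$ with $k^0,k^1\in K$, and let $t\in[0,1]$. Use the representatives $x_n^j=a_n+\lambda k_n^j$ with $k_n^j\in K_n/\rho_n$, and put
$$x_n=\nabla\varphi^*\big((1-t)\nabla\varphi(x_n^0)+t\nabla\varphi(x_n^1)\big).$$
This sequence is bounded. Property (M) and Lemma 3.2 give
$$N_n(x_n-a_n)\le\frac{|\lambda|}{\rho_n}+O\Big(\frac1n\Big)=\frac{|\lambda|}{\rho_n}\,(1+o(1)).$$
Hence $[x_n]\in a+\lambda K$, and $K$ is stable.

*Step 2: a stable subspace.* The closed convex cone $T=\operatorname{cl}\bigcup_{\lambda>0}\lambda(K-y)$ is stable. The form $\langle v-y,\cdot\rangle$ is nonpositive on $T$, and $-y\in T$. Thus $\langle v-y,v\rangle\ge|v-y|^2$, and
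$$d(v,T)\ge\tfrac12\ge d(-v,T).$$
The unit sphere of $H$ is connected, so it contains a point $w$ with $d(w,T)=\frac12$. Let $y'$ be the nearest point to $w$ in $T$.

The closed convex cone $T'=\operatorname{cl}\bigcup_{\lambda>0}\lambda(T-y')$ is stable and contains $\pm y'$, and $\langle w-y',\cdot\rangle\le0$ on $T'$. Hence $E=T'\cap(-T')$ is a stable closed subspace which contains $y'$ and is orthogonal to $w-y'$.

By Lemma 4.1, some projection $P$ of $\widetilde H$ onto $E$ splits $\widetilde\varphi$. The expansion (11) holds for $\widetilde\varphi$ as well, and it gives $|x|^2=|Px|^2+|x-Px|^2$ for all $x$. So $P$ is orthogonal, $Pw=y'$, and $\langle Pw,w\rangle=\frac34$.

*Step 3: return to $H$.* Define a self-adjoint operator $S$ on $H$ by $\langle Sx,z\rangle=\langle Px,z\rangle$, and put $\chi(x)=\widetilde\varphi(Px)$ for $x\in H$. Differentiating the splitting identity in the direction $Pz$ gives, for $x,z\in H$,
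$$\langle\nabla\chi(x),z\rangle=\langle\nabla\widetilde\varphi(Px),Pz\rangle=\langle\nabla\varphi(x),Pz\rangle=\langle S\nabla\varphi(x),z\rangle.$$
Thus $\chi$ is $C^2$ with Hessian $SA(x)$. A Hessian is symmetric, so $S$ commutes with every $A(x)$. If $S$ is not a multiple of $I$, it has a nontrivial spectral projection, and this projection belongs to $\mathcal P$.

Otherwise $S=\beta^2I$ with $\beta=\sqrt3/2$. Then $\widetilde\varphi(Px)=\beta^2\varphi(x)$ and $|Px|=\beta|x|$ for $x\in H$. Put $q(r)=r^{-2}\sup_{|x|\le r}\varphi(x)$. The supremum is unchanged if $\varphi$ is replaced by $\widetilde\varphi$, so $q(r)\le q(\beta r)$. Iterating and using (11), we find $q(r)\le\frac12$, whence $\varphi=\frac12|\cdot|^2$. In this case every orthogonal projection belongs to $\mathcal P$. $\square$

**Theorem 5.1.** *Let $\varphi$ be a regular kernel on a nonzero Hilbert space $H$. There exist an orthonormal basis $(e_i)$ of $H$ and even $C^2$ functions $\theta_i:\mathbb R\to\mathbb R$ such that*
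$$\varphi(x)=\sum_i\theta_i(\langle e_i,x\rangle),\qquad\theta_i(0)=0,\qquad\theta_i''\ge\theta_i''(0)=1,\qquad\log\theta_i''\text{ is convex}.\tag{12}$$

*Proof.* We first show that $\mathcal P$ contains a projection of rank one. Suppose that it does not. If $P<P'$ belong to $\mathcal P$, then Proposition 5.1, applied on $(P'-P)H$, gives an element of $\mathcal P$ strictly between them.

Let $\mathcal C$ be a maximal chain in $\mathcal P$. It contains $0$, $I$, and the supremum and infimum of each of its subsets. Fix $x\ne0$ and $0\le c<|x|^2$, and put
$$P=\sup\{Q\in\mathcal C:|Qx|^2\le c\},\qquad P'=\inf\{Q\in\mathcal C:|Qx|^2>c\}.$$
Then $P\le P'$, and no element of $\mathcal C$ lies strictly between them. By maximality $P=P'$, and so $|Px|^2=c$.

Taking $c=k|x|^2/n$ for $0<k<n$, we obtain a decomposition $x=x_1+\dots+x_n$ with $|x_k|^2=|x|^2/n$ and $\varphi(x)=\sum_k\varphi(x_k)$. Letting $n\to\infty$ and using (11), we get $\varphi=\frac12|\cdot|^2$. But then every orthogonal projection of rank one belongs to $\mathcal P$, a contradiction.

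Now let $(e_i)$ be a maximal orthonormal family of common eigenvectors of the operators $A(x)$. The projection onto its orthogonal complement belongs to $\mathcal P$. If this complement were nonzero, the first part of the proof would provide a further common eigenvector in it. So $(e_i)$ is a basis. With $\theta_i(t)=\varphi(te_i)$, the expansion in (12) holds for finite combinations of the $e_i$, and then everywhere by continuity. Clearly $\theta_i(0)=0$ and $\theta_i''\ge\theta_i''(0)=1$.

Finally, $\nabla\varphi(te_i)=\theta_i'(t)e_i$. Hence $\theta_i''=a_i\circ\theta_i'$, where $a_i(s)=\ell_{e_i}(se_i)$ is convex. The right derivative of $\log\theta_i''$ is therefore $(a_i)'_+\circ\theta_i'$, which is nondecreasing. Thus $\log\theta_i''$ is convex. $\square$

## 6. Characterization of $\varphi$-envelopes via their conjugates

### 6.1. The main theorem

We begin with a sufficient condition, in which evenness plays no role. The passage from a maximum principle to a support property follows the idea of Loeper [14]. The conjugation step is as in [12].

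**Proposition 6.1.** *Let $H$ be a Hilbert space. Let $\varphi:H\to\mathbb R$ be convex, supercoercive, bounded on bounded sets and Gâteaux differentiable with injective gradient. Assume that $F_z(\xi)=\Delta_{\nabla\varphi^*(\xi)}(z)$ is convex in $\xi$ for every $z$. Then* (2) *holds for all $g\in\Gamma_0(H)$.*

*Proof.* Suppose that $g^*+h=\varphi^*$ with $h\in\Gamma_0(H)$. Since $\varphi^*$ is finite, so are $g^*$ and $h$. Hence $g=(\varphi^*-h)^*\in\mathcal E^\varphi$ by (1).

For the converse, first let $g=\max_j(\varphi(\cdot-y_j)+\alpha_j)$ be a finite maximum. Fix $\xi\in H$. Let $y$ minimize $g-\langle\xi,\cdot\rangle$, and put $x=\nabla\varphi^*(\xi)$. Since $\xi\in\partial g(y)$, it is a convex combination of the gradients $\nabla\varphi(y-y_j)$ for the indices $j$ active at $y$. By convexity of $F_z$,
$$g(y+z)-g(y)\ge\max_{j\text{ active}}\Delta_{y-y_j}(z)\ge\Delta_x(z)\qquad\text{for all }z\in H.$$
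Conjugation gives
$$g^*-\langle\cdot,y\rangle+g(y)\le\varphi^*-\langle\cdot,x\rangle+\varphi(x),$$
and both sides vanish at $\xi$. So $\varphi^*-g^*$ has a continuous affine minorant which is exact at $\xi$. As $\xi$ is arbitrary, $\varphi^*-g^*\in\Gamma_0(H)$.

Now let $g\in\mathcal E^\varphi\cap\Gamma_0(H)$. It is the supremum of an increasing net of finite maxima $g_J$. The function $k=\inf_Jg_J^*$ is convex, bounded above on bounded sets, and not smaller than $g^*$. It is therefore finite and continuous. Since $k^*=g$, we have $k=g^*$. Hence $\varphi^*-g^*=\sup_J(\varphi^*-g_J^*)$ belongs to $\Gamma_0(H)$. $\square$

**Theorem 6.1.** *Let $X$ be a Banach space with $\dim X\ge2$. Let $\varphi:X\to\mathbb R$ be even, convex and bounded on bounded sets, with $\varphi(0)=0$ and $\varphi(x)\to+\infty$ as $\|x\|\to+\infty$. The following assertions are equivalent:*

(i) *a function $g\in\Gamma_0(X)$ is a $\varphi$-envelope if and only if $g^*+h=\varphi^*$ for some $h\in\Gamma_0(X^*)$;*

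(ii) *$\varphi^*-g^*$ is convex on $\operatorname{dom}\varphi^*$ whenever $g$ is the maximum of two $\varphi$-elementary functions;*

(iii) *for some equivalent Hilbert norm on $X$ and some orthonormal basis $(e_i)$,*
$$\varphi(x)=\sum_i\theta_i(\langle e_i,x\rangle)\qquad\text{for all }x\in X,$$
*where each $\theta_i$ is even and $C^2$, with $\theta_i(0)=0$, $\theta_i''(0)=1$, and $\theta_i''$ positive and log-convex.*

*When they hold, $\varphi^*$ is finite and every $g\in\mathcal E^\varphi\cap\Gamma_0(X)$ satisfies*
$$(g^\varphi)^*=\varphi^*-(g_-)^*.\tag{13}$$

*Proof.* The implication (i) $\Rightarrow$ (ii) was noted in Section 3. The implication (ii) $\Rightarrow$ (iii) follows from Proposition 3.1, Corollary 4.1 and Theorem 5.1.

Assume (iii), and write $x_i=\langle e_i,x\rangle$. Being even and log-convex, $\theta_i''$ is at least $1$, so $\varphi$ is supercoercive. If $\xi\in\partial\varphi(x)$, then $\xi_i=\theta_i'(x_i)$ for all $i$. Hence $\varphi$ is Gâteaux differentiable with injective gradient, and
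$$F_z(\xi)=\sum_i\big(\theta_i(x_i+z_i)-\theta_i(x_i)\big),\qquad x_i=(\theta_i')^{-1}(\xi_i).$$
Put $\omega_i=\log\theta_i''$. The derivative of the $i$-th term with respect to $\xi_i$ is
$$\frac{\theta_i'(x_i+z_i)-\theta_i'(x_i)}{\theta_i''(x_i)}=\int_0^{z_i}e^{\omega_i(x_i+s)-\omega_i(x_i)}\,ds.$$
By convexity of $\omega_i$, the integrand is nondecreasing in $x_i$ for $s\ge0$ and nonincreasing for $s\le0$. Whatever the sign of $z_i$, the integral is thus nondecreasing in $x_i$, hence in $\xi_i$. So $F_z$ is convex, and Proposition 6.1 gives (i).

Finally, if $g\in\mathcal E^\varphi\cap\Gamma_0(X)$, then $g_-\in\mathcal E^\varphi$ because $\varphi$ is even. By (i), $\varphi^*-(g_-)^*\in\Gamma_0(X^*)$. Conjugating the identity $g^\varphi=(\varphi^*-(g_-)^*)^*$ gives (13). $\square$

**Remark 6.1.** Let $\varphi$ be a differentiable, strictly convex, supercoercive kernel on $\mathbb R^n$, with $n\ge2$. Then (M) is Loeper's maximum principle for the cost $-\varphi(x-y)$ on $\mathbb R^n\times\mathbb R^n$. It implies (iii), by Corollary 4.1 and Theorem 5.1. Conversely, (iii) makes each $F_z$ convex, which gives (M). So (iii) also classifies the costs of this form which satisfy that principle.

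**Corollary 6.1.** *Let $X$ and $\varphi$ be as in Theorem 6.1, and assume that*
$$\liminf_{t\to+\infty}\frac1t\log\big(1+\varphi(tx)\big)=0\qquad\text{for every }x\in X.$$
*Then* (2) *holds for all $g\in\Gamma_0(X)$ if and only if $\varphi=\frac12|\cdot|^2$ for an equivalent Hilbert norm $|\cdot|$.*

*Proof.* Assume (iii). If some $\log\theta_i''$ is not constant, it is at least $\delta t-C$ for some $\delta>0$, because it is even and convex. Then $\varphi(te_i)\ge ce^{\delta t}$ for some $c>0$ and all large $t$, contrary to the assumption. Hence $\theta_i''\equiv1$ for all $i$. The converse is a particular case of Theorem 6.1. $\square$

**Example 6.1.** For $\varepsilon>0$, the function $\varphi(x)=\varepsilon^{-2}\sum_i(\cosh(\varepsilon x_i)-1)$ on $\ell^2$ is at most $\varepsilon^{-2}e^{\varepsilon|x|}$. It is a nonquadratic kernel which satisfies (iii). The growth rate $0$ in Corollary 6.1 therefore cannot be replaced by any positive rate.

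### 6.2. Klee envelopes

**Corollary 6.2.** *Let $(X,\|\cdot\|)$ be a Banach space with $\dim X\ge2$, and let $\varphi=\theta(\|\cdot\|)$ for a kernel $\theta$ on $\mathbb R$. Then* (2) *holds for all $g\in\Gamma_0(X)$ if and only if $\|\cdot\|$ is a Hilbert norm and $\theta$ is quadratic.*

*In particular, let $\lambda>0$ and $p>1$, and let $q$ be the conjugate exponent of $p$. The function $\frac{\lambda^{q-1}}q\|\cdot\|_{X^*}^q-g^*$ is convex for every proper Klee envelope $g$ with index $\lambda$ and power $p$ if and only if $p=2$ and $\|\cdot\|$ is a Hilbert norm.*

*Proof.* Assume (2). By Proposition 3.1 and Corollary 4.1, $\varphi$ is regular for some Hilbert norm $|\cdot|$. For $\|x\|=1$, the expansion (11) gives $|x|^2=\lim_{t\to0}2\theta(t)/t^2$, which does not depend on $x$. The two norms are thus proportional.

Applying (12) in the plane spanned by two basis vectors, we get $\theta(\sqrt{s^2+t^2})=\theta(s)+\theta(t)$ for all $s,t$. So $r\mapsto\theta(\sqrt r)$ is additive and continuous, and $\theta$ is quadratic. The converse follows from Theorem 6.1.

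For the last assertion, take $\theta(t)=|t|^p/(p\lambda)$ and use the equivalence of (i) and (ii) in Theorem 6.1. $\square$

Thus, in Banach spaces of dimension at least two, the sufficient condition of [4, Corollary 7.4] is necessary only in the case treated in [4, Theorem 7.2].

### 6.3. Counterexamples

The conclusion of Theorem 6.1 fails if $\varphi$ is not even, if $\varphi$ takes the value $+\infty$, or if $\dim X=1$.

**Example 6.2.** On the Euclidean plane $X=\{x\in\mathbb R^3:x_1+x_2+x_3=0\}$, let $\varphi(x)=\sum_i(e^{x_i}-1)$. This function is nonnegative, smooth, strictly convex and supercoercive, but not even.

If $\xi=\nabla\varphi(x)\in X$, then $e^{x_i}=\xi_i+m(\xi)$, where $m(\xi)$ is the least real $m$ such that all the $\xi_i+m$ are positive and $\sum_i\log(\xi_i+m)\ge0$. These constraints define a convex set of pairs $(\xi,m)$, so the function $m$ is convex. Hence
$$F_z(\xi)=\sum_i\xi_i(e^{z_i}-1)+m(\xi)\varphi(z)$$
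is convex, and (2) holds by Proposition 6.1.

However, no basis $(u,v)$ separates the variables of $\varphi$. Otherwise $\sum_ie^{x_i}u_iv_i=0$ on $X$, so $u_iv_i=0$ for all $i$. This is impossible, since a nonzero vector of $X$ has at least two nonzero coordinates.

**Example 6.3.** Let $\varphi=\delta_B$, where $B$ is the Euclidean unit ball of $\mathbb R^n$ and $n\ge2$. By [4, Proposition 4.4], the proper $\varphi$-envelopes are the functions $\alpha+\delta_C$, where $C$ is a nonempty intersection of translates of $B$. The ball is a generating set [1, 17], that is, each such $C$ satisfies $C+D=B$ for some compact convex set $D$. Hence (2) holds, although $\varphi$ is not a sum of functions of one variable in any basis.

**Example 6.4.** For $\varphi=|\cdot|$ on $\mathbb R$, the maximum of two elementary functions is again elementary. Thus assertion (ii) of Theorem 6.1 holds, while (iii) does not.
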